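\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{result}{Result}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}

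\title{Same Channel, More Users:\\ The Price of Symmetry in Noninteractive Local Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many more users a noninteractive $\eps$-locally private mechanism needs when every user must apply the same channel to their i.i.d.\ sample. Acharya, Canonne, Freitag, and Tyagi showed that any mechanism with $n$ users can be made symmetric in this sense at the cost of a factor $O(\log n)$. We determine the worst-case factor, over all tasks and all finite domains, up to constants for every $n$ and $\eps$.

With private coins and $\eps\le1$, the factor is $\frac12\ln(1+n\eps^2)\pm O(1)$. The logarithm is therefore necessary at any fixed privacy level, and we give an explicit search task that requires it. With public coins, the factor is $\Theta(\min\{1+\eps,\log n\})$. The same bound holds with private coins if the task is a test. In these two settings symmetry costs only a constant when $\eps=O(1)$. For $\eps$ above a large constant times $\log n$, however, we exhibit a property testing problem on which it costs $\Omega(\log n)$ even with public coins, and a search task on which the coupon-collector factor $\ln n$ is optimal up to an additive constant. The domains in our lower bounds are at least exponentially large in $n$.
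\end{abstract}

\section{Introduction}\label{sec:intro}

In a locally differentially private (LDP) mechanism~\cite{KLNRS11,DJW13}, each user passes their data through a noisy channel before an untrusted curator sees it. The mechanism is \emph{symmetric} if all users apply the same channel. Symmetric mechanisms, such as \textsc{Rappor}~\cite{EPK14}, are the easiest to deploy, since users need neither identifiers nor assigned roles. Asymmetric mechanisms are often easier to design: one divides the users into groups and asks each group a different question. This leads to the question we consider.
\begin{quote}\itshape
If $n$ users with assigned roles can solve a statistical task privately, how many identical users does it take?
\end{quote}

Sheffet~\cite{Sheffet18} raised this distinction for hypothesis testing, and found asymmetric tests with polynomially fewer users than tests based on randomized response. Acharya, Canonne, Freitag, and Tyagi~\cite[Lemma~4]{ACFT19} then showed that $O(n\log n)$ identical users always suffice, with private or with public coins. In their argument, which they credit to Ullman, each user picks one of the $n$ roles at random, and the curator waits until all roles are filled. As far as we know, this bound has not been improved, and no task was known on which symmetry costs more than a constant factor.

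There are good reasons to suspect that the logarithm is an artifact. A statistical procedure should tolerate a few missing reports. Moreover, identical users need not imitate the original roles: they could use an erasure code, or spread their privacy budget over many questions. We show that the logarithm is nevertheless necessary, and we determine the settings in which it can be removed.

\subsection{Algorithms and results}

All mechanisms in this paper are noninteractive and satisfy pure $\eps$-LDP, and the users hold independent samples from one unknown distribution on a finite domain. The \emph{price of symmetry} is the largest ratio between the symmetric and the unrestricted sample complexities, among tasks that $n$ unrestricted users can solve. As in~\cite{ACFT19}, the two success probabilities are $2/3$ and $5/6$; see Definition~\ref{def:price}.

We first consider private coins in the high-privacy regime. Suppose that each user holds many binary attributes, divided into $n$ blocks. The curator must choose one attribute from each block and guess the sign of its mean. If user $i$ reports on a random attribute of block $i$, the curator achieves a certain total score. We show that identical users need a logarithmic overhead to come within $O(\sqrt n)$ of that score, whatever channel they use. The bound matches a simple upper bound, including the leading constant.

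\begin{result}[Private coins]\label{res:private}
For $\eps\in(0,1]$, the price of symmetry for general tasks with private coins is $\frac12\ln(1+n\eps^2)\pm O(1)$.
\end{result}

Public coins are the same for everyone, so they cannot assign distinct roles to identical users. They remove the logarithm all the same, through the following procedure.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\State The public coins mark each role as \emph{special}, independently and with a small probability.
\State An ordinary role attracts $O(1+\eps)$ users on average. The curator keeps one of their reports, or substitutes a dummy report if there is none.
\State A special role attracts $e^{O(1+\eps)}$ users on average. From their answers, the curator builds a report whose distribution errs in the direction opposite to the dummy.
\State The curator discards the marks. The two errors cancel exactly.
\end{algorithmic}
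\caption{Symmetrization using public coins}
\end{algorithm}

\begin{result}[Public coins]\label{res:public}
For every $\eps>0$, the reports of any $n$-user $\eps$-LDP mechanism can be simulated, to any fixed accuracy in total variation, by a symmetric public-coin $\eps$-LDP mechanism with $O((1+\eps)n)$ users.
\end{result}

A test has only two possible answers, so it suffices to estimate the probability that it accepts. This needs no public coins.

\begin{result}[Tests]\label{res:tests}
For every $\eps>0$, any testing problem solved by a private-coin $\eps$-LDP mechanism with $n$ users is solved by a symmetric one with $O((1+\eps)n)$ users.
\end{result}

The overhead in the last two results grows as the privacy constraint is relaxed. This may look like a defect of the analysis, since symmetry is free when there is no constraint at all. Our last result shows that the growth is unavoidable.

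\begin{result}[Low privacy]\label{res:low}
Let $n$ be sufficiently large and $\eps\ge 60\ln n$. There is a property of distributions that can be tested, with distance parameter $1/2$, by $O(n)$ users with private coins, but that requires $\Omega(n\log n)$ identical users even with public coins. There is also a search task for which these two numbers are at most $n$ and at least $(n-1)\ln(n/4)$.
\end{result}

Together these results determine the price of symmetry up to constants; see Table~\ref{table}.

\begin{table}[ht]\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}\hline
 & \multicolumn{2}{c|}{\textbf{This work}} & \textbf{Previous}~\cite{ACFT19}\\\cline{2-4}
 & Private-Coin & Public-Coin & Both\\\hline
Tests & $\Theta(\min\{1+\eps,\log n\})$ & $\Theta(\min\{1+\eps,\log n\})$ & $O(\log n)$\\\hline
General tasks & $\Theta(\log(2+n\min\{\eps^2,1\}))$ & $\Theta(\min\{1+\eps,\log n\})$ & $O(\log n)$\\\hline
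\end{tabular}
\caption{The price of symmetry for $n\ge2$ and $\eps>0$, in the worst case over finite domains.}\label{table}
\end{table}

\subsection{Proof techniques}

With $\lambda n$ identical users, a role stays empty with probability about $e^{-\lambda}$. For tests, we correct for this by reweighting. We build an unbiased estimate of the distribution of each report, which is a signed measure, and integrate the original test against the product of these estimates. The variance does not accumulate over the $n$ roles, because each estimate fluctuates less than a single report would.

For general tasks the curator needs an actual sample, and a signed measure is of no use. With public coins, we implement the negative part of the correction by rejection sampling. This requires a coin whose bias is \emph{exactly} proportional to an affine function of the unknown distribution. The coin must be produced without adaptivity, from batches of users that may turn out to be empty. We obtain it by writing the logarithm as a superposition of cosines, each of which has a bounded unbiased estimator.

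The private-coin lower bound rules out any such compensation. One report can bias the curator's posterior on an attribute by at most a fixed amount, and can come close to that amount on only one attribute. To make up for a neglected block, the curator would need two reports about the same attribute elsewhere. Once the channel is fixed, we make its most influential attributes worthless. Hypercontractivity then shows that two users are very unlikely to give information about the same remaining attribute.

At low privacy, the main obstacle is erasure coding. We prevent it by giving each user only a random share of each of $n$ secrets, for example a random point on each of $n$ lines. We show that every $\eps$-LDP report essentially concerns a bounded number of the secrets. The curator then faces a genuine coupon-collector problem.

\paragraph{On the range of parameters.}
The upper bounds hold on every finite domain, with absolute constants. They count users only, and need not preserve communication or running time. The lower bounds use domains of size at least exponential in $n$; we do not determine the price of symmetry as a function of the domain size. The task behind Result~\ref{res:private} has many valid answers. By Result~\ref{res:tests}, it cannot be replaced by a test.

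\subsection{Related prior work}

The closest result is the lemma of~\cite{ACFT19} discussed above, which also appears in the collection of Huang and Canonne~\cite[Lemma~4.4]{HC22}. Its logarithm has been avoided for individual problems. The optimal uniformity and independence tests of~\cite{ACFT19} are symmetric. Canonne, Gentle, and Singhal~\cite{CGS25} meet the coupon-collector loss in user-level uniformity testing, and remove it by an analysis tailored to their statistic. Result~\ref{res:tests} removes it for every test at $\eps=O(1)$.

Symmetry is known to have a cost in \emph{communication}. Acharya and Sun~\cite{AS19} show that symmetric private-coin learning of $k$-ary distributions needs $\log k$ bits per user, whereas one bit suffices for asymmetric schemes. Our lower bounds allow reports of any length.

We use several ideas from elsewhere. Simulating a local randomizer by rejection sampling goes back to~\cite{KLNRS11}; see also~\cite{BS15,JMNR19}. Exact simulation of one coin from another is the Bernoulli factory problem of Keane and O'Brien~\cite{KO94}. Exponentiating an integral through the void probability of a Poisson process is familiar from the exact simulation of diffusions~\cite{BPR06}. Our variance bound is in the spirit of the comparison of channels through $\chi^2$ divergences~\cite{MP18}. The decomposition of a report in Section~\ref{sec:lb-low} adapts the partition into blockwise-dense sources from communication complexity~\cite{GLMWZ16,GPW17}.

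\section{Notation and Preliminaries}\label{sec:prelim}

Let $[n]=\{1,\dots,n\}$. For a (possibly signed) measure $P$ and a function $g$ on a finite set, put $P[g]=\sum_xP(x)g(x)$. A distribution is \emph{$\gamma$-far} from a class if its total variation distance from each member exceeds $\gamma$. All implied constants are absolute. Throughout,
\[
\alpha:=\tanh(\eps/2)=\frac{e^\eps-1}{e^\eps+1},\qquad\text{so that}\qquad \frac{1+\alpha}{1-\alpha}=e^\eps .
\]

\subsection{Local Differential Privacy}

A channel $W$ between finite sets is $\eps$-LDP if $W(z\mid x)\le e^\eps W(z\mid x')$ for all $x,x',z$. We discard outputs that never occur, and write $Wp$ for the output distribution when the input has distribution $p$. Randomized response on $M$ symbols~\cite{Warner65} reports the true symbol with probability $e^\eps/(e^\eps+M-1)$, and a uniformly chosen other symbol otherwise. It is $\eps$-LDP, and errs with probability at most $Me^{-\eps}$.

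A \emph{private-coin} mechanism is a list of $\eps$-LDP channels $W_1,\dots,W_n$ on a domain $\cX$. The curator receives independent reports $Z_i\sim W_ip$ and computes an answer, possibly at random. In a \emph{public-coin} mechanism, the list depends on a random seed that is independent of the data and known to everyone. A mechanism is \emph{symmetric} if $W_1=\dots=W_n$ for each value of the seed.

\subsection{The price of symmetry}

A \emph{task} consists of a family of distributions on $\cX$ and a set of valid answers for each of them. A mechanism succeeds with probability $s$ if, for each distribution in the family, its answer is valid with probability at least $s$. A \emph{test} is a task in which exactly one of \textsf{yes} and \textsf{no} is valid for each distribution. The main example is to distinguish the members of a class $\cC$ from the distributions that are $\gamma$-far from $\cC$.

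\begin{definition}\label{def:price}
Fix $\eps$ and a coin model. Let $n^*(\cT)$ be the least positive number of users with which $\cT$ can be solved with probability $5/6$. Let $n^*_{\rm sym}(\cT)$ be the least positive number with which a symmetric mechanism solves it with probability $2/3$. The \emph{price of symmetry} is
\[
\sup\{\,n^*_{\rm sym}(\cT)/n^*(\cT)\;:\;n^*(\cT)\le n\,\},
\]
where $\cT$ ranges over all tasks, or over all tests, on all finite domains.
\end{definition}

A trivial test shows that the price is at least $1$. The argument of~\cite{ACFT19} shows that it is at most $\ln n+O(1)$: if $N\ge n\ln(6n)$ users choose random roles, some role is empty with probability at most $ne^{-N/n}\le1/6$. For the lower bounds we need the following standard converse.

\begin{fact}\label{fact:coupon}
Let $I_1,\dots,I_N$ be i.i.d.\ random subsets of $[d]$ of size at most $D<d$, and let $U$ count the elements outside their union. Then $\EE U\ge de^{-DN/(d-D)}$ and $\Var U\le ND^2/2$. If $D=1$, then also $\Var U\le\EE U$.
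\end{fact}
\begin{proof}
Let $\pi_i=\Pr[i\in I_1]$, so that $\sum_i\pi_i\le D$. By convexity, $\EE U=\sum_i(1-\pi_i)^N\ge d(1-D/d)^N$, and $1-x\ge e^{-x/(1-x)}$. Replacing one set changes $U$ by at most $D$, so the Efron--Stein inequality gives the second claim. If $D=1$, the events that $i$ and $j$ are missed are negatively correlated, because $1-\pi_i-\pi_j\le(1-\pi_i)(1-\pi_j)$.
\end{proof}

\subsection{Poisson batches}

A \emph{batch} of a channel $V$ with \emph{intensity} $\lambda$ is a sequence of $\Poi(\lambda)$ independent samples from $Vp$. A \emph{plan} is a finite list of pairs $(V_b,\lambda_b)$ in which each $V_b$ is $\eps$-LDP. The list may be random, but is drawn before any report is seen. Executing the plan gives the curator an independent batch for each pair. Its \emph{cost} is $\EE\Lambda$, where $\Lambda=\sum_b\lambda_b$.

\begin{lemma}\label{lem:batch}
A symmetric public-coin $\eps$-LDP mechanism with $N$ users can execute a plan, except on an event of probability $\Pr[\Poi(\Lambda)>N]\le\EE\Lambda/N$. If the plan is deterministic, private coins suffice.
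\end{lemma}
\begin{proof}
Draw the plan from the public seed. Each user privately picks $b$ with probability $\lambda_b/\Lambda$, and sends $b$ together with the output of $V_b$. (If the plan is empty, users send a constant.) This channel is $\eps$-LDP. The curator draws $N'\sim\Poi(\Lambda)$ and sorts the first $N'$ reports by their labels. With an unlimited supply of users, Poisson splitting would give exactly the required batches. The actual execution differs from this only if $N'>N$. The inequality is Markov's.
\end{proof}

\subsection{A warmup: dummy reports}

At high privacy, a few empty roles can be filled with reports that ignore the data. This already saves half of the logarithm.

\begin{lemma}\label{lem:warmup}
Let $\eps\in(0,1]$. If $n$ users solve a task with probability $5/6$ using private coins, then $\frac n2\ln(1+n\eps^2)+O(n)$ users solve it with probability $2/3$ using a symmetric private-coin mechanism.
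\end{lemma}
\begin{proof}
Fix $x_0\in\cX$ and put $\mu_i=W_i(\cdot\mid x_0)$. Request a batch of each $W_i$ with intensity $\lambda=\frac12\ln(1+n\eps^2)+3$. Keep its first report, or a sample from $\mu_i$ if it is empty. The results are independent, with distributions $Q_i=W_ip+e^{-\lambda}(\mu_i-W_ip)$. Since $|\mu_i(z)/W_ip(z)-1|\le e^\eps-1\le2\eps$,
\[
\sum_i\chi^2(Q_i\,\|\,W_ip)\le4n\eps^2e^{-2\lambda}\le 4e^{-6}<0.01 .
\]
The two product distributions are therefore within $\frac12\sqrt{e^{0.01}-1}<0.06$ in total variation. With $N=\lceil n\lambda+4\sqrt{n\lambda}\,\rceil$ users, Lemma~\ref{lem:batch} fails with probability at most $1/16$, by Chebyshev's inequality. The total loss is less than $1/6$.
\end{proof}

\section{Symmetric Tests using Private Coins}\label{sec:tests}

In this section we prove Result~\ref{res:tests}.

\begin{theorem}\label{thm:tests}
For every $\eps>0$, a test that $n$ users solve with probability $5/6$ using private coins can be solved with probability $2/3$ by a symmetric private-coin mechanism with $O((1+\eps)n)$ users.
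\end{theorem}

It follows from the next lemma, which applies to any statistic of the original reports.

\begin{lemma}\label{lem:variance}
Let $r\ge3$ be an integer, and let $f$ be a real function of independent reports $Z_i\sim W_ip$, $i\in[n]$. From a batch of each $W_i$ with intensity $\lambda=2\eps+4r$, the curator can compute $F$ such that, for every $p$,
\[
\EE F=\EE f(Z_1,\dots,Z_n),\qquad \Var F\le\frac3r\Var f(Z_1,\dots,Z_n).
\]
\end{lemma}
\begin{proof}
Write $P_i=W_ip$ and $\mu_i=W_i(\cdot\mid x_0)$. Let
\[
\eta:=\Pr[\Poi(\lambda)<r]\le2^r\,\EE\,2^{-\Poi(\lambda)}=2^re^{-\lambda/2}\le\frac{e^{-\eps}}{2r}.
\]
If batch $i$ has fewer than $r$ reports, set $\nu_i=\mu_i$. Otherwise set $\nu_i=(\hat P_i-\eta\mu_i)/(1-\eta)$, where $\hat P_i$ is the empirical distribution of its first $r$ reports. The signed measures $\nu_i$ are independent, have total mass $1$, and satisfy $\EE\nu_i=P_i$. Hence $F:=(\nu_1\otimes\dots\otimes\nu_n)[f]$ has the stated mean.

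If $P_i[g]=0$, then $\mu_i[g]^2\le\mu_i[g^2]\le e^\eps P_i[g^2]$ gives
\begin{equation}\label{eq:contract}
\EE\,\nu_i[g]^2=\eta\,\mu_i[g]^2+\frac{P_i[g^2]/r+\eta^2\mu_i[g]^2}{1-\eta}
=\frac{P_i[g^2]/r+\eta\,\mu_i[g]^2}{1-\eta}\le\frac3rP_i[g^2].
\end{equation}
Choose an orthonormal basis $g_{i,0}=1,g_{i,1},\dots$ of $L^2(P_i)$, and let $M_i$ be the matrix with entries $\EE\big[\nu_i[g_{i,a}]\,\nu_i[g_{i,b}]\big]$. Since $\nu_i[1]=1$ and $\EE\nu_i=P_i$, it has the block form $1\oplus M_i'$. By~\eqref{eq:contract}, $0\preceq M_i'\preceq(3/r)I\preceq I$. If $\hat f$ is the coefficient vector of $f$ in the product basis, then
\[
\EE F^2=\hat f^{\,T}(M_1\otimes\dots\otimes M_n)\hat f\le\hat f_0^2+\frac3r\sum_{a\ne0}\hat f_a^2=(\EE f)^2+\frac3r\Var f.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tests}]
Let $f\in[0,1]$ be the probability that the original curator answers \textsf{yes} given the reports. Then $\EE f\ge5/6$ on \textsf{yes}-instances and $\EE f\le1/6$ on \textsf{no}-instances. Apply Lemma~\ref{lem:variance} with $r=48$, so that $\Var F\le1/64$, and answer \textsf{yes} if $F\ge1/2$. By Chebyshev's inequality, the error probability is at most $9/64<1/6$. Executing the plan with $\lceil6n\lambda\rceil$ users adds at most $1/6$.
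\end{proof}

\section{Optimal Symmetrization using Public Coins}\label{sec:public}

We now prove Result~\ref{res:public}.

\begin{theorem}\label{thm:public}
Let $\eps>0$ and $\delta\in(0,1)$. For every $n$-user public-coin $\eps$-LDP mechanism, there is a symmetric public-coin $\eps$-LDP mechanism with $O((1+\eps)n/\delta)$ users whose curator reproduces the joint distribution of the original seed and reports to within $\delta$ in total variation, for every $p$.
\end{theorem}

We construct, in turn, an estimator of a cosine, a coin, and an exact sample from $Wp$.

\begin{lemma}\label{lem:cos}
Let $h\colon\cX\to[-\alpha,\alpha]$ and $\omega,\xi\in\RR$. From one batch of intensity $1+\omega^2$, the curator can compute a variable in $[-1,1]$ with mean $e^{-1}\cos(\omega\,p[h]+\xi)$.
\end{lemma}
\begin{proof}
A user holding $x$ sends a random sign with mean $h(x)$, which is $\eps$-LDP. Let $\lambda=1+\omega^2$, and let $S$ be the sum of the signs in the batch. For every real $\tau$,
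\[
\EE e^{\mathrm i\tau S}=\exp\big(-\lambda(1-\cos\tau)+\mathrm i\lambda\,p[h]\sin\tau\big).
\]
Choose $|\tau|\le\pi/2$ with $\sin\tau=\omega/\lambda$. Then $\lambda(1-\cos\tau)\le\lambda\sin^2\tau\le1$, so the variable $e^{\lambda(1-\cos\tau)-1}\cos(\tau S+\xi)$ has both properties.
\end{proof}

For the rest of this section, let $\beta=e^{-\eps}/2$.

\begin{lemma}\label{lem:coin}
There is a number $c\in[e^{-O(1+\eps)},1]$, depending only on $\eps$, with the following property. For every $L\colon\cX\to[e^{-\eps},e^\eps]$, a plan of cost $e^{O(1+\eps)}$ lets the curator produce a bit with mean exactly $c\,(p[L]-\beta)$, for every $p$.
\end{lemma}
\begin{proof}
Fix, independently of $\eps$, a smooth even function $\phi\colon\RR\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. By Fourier inversion, $\phi(u)=\int\psi(\omega)\cos(\omega u)\,d\omega$ for a real Schwartz function $\psi$. Put $y=e^{-\eps}(p[L]-\beta)$ and $R=4e^{2\eps}$. Then $y\le1$ and $Ry\ge2$, so
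\begin{equation}\label{eq:log}
\int_1^R\phi(sy)\frac{ds}s=\int_y^{Ry}\phi(u)\frac{du}u=\ln\frac1y+c_0,\qquad c_0:=\int_1^2\phi(u)\frac{du}u .
\end{equation}

The plan draws a Poisson point process on $[1,R]\times\RR$ with intensity measure $2e|\psi(\omega)|\,ds\,d\omega/s$. Its total mass is $J=2e\|\psi\|_1\ln R=O(1+\eps)$. The function $h=(L-1)/(e^\eps+1)$ takes values in $[-\alpha,\alpha]$, and $y=(1+e^{-\eps})p[h]+e^{-\eps}(1-\beta)$. For each point $(s,\omega)$, Lemma~\ref{lem:cos} therefore gives a variable $Y\in[-1,1]$ with mean $e^{-1}\cos(s\omega y)$, from its own batch of intensity at most $1+4s^2\omega^2$. The expected sum of these intensities is $O(R^2)$.

The curator lets each point cast a \emph{veto}, independently, with probability $(1+Y\sgn\psi(\omega))/2$, and outputs $1$ if there is no veto. By Poisson thinning and~\eqref{eq:log}, the number of vetoes is Poisson with mean
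\[
\frac J2+\int_1^R\!\!\int\psi(\omega)\cos(s\omega y)\,d\omega\,\frac{ds}s=\frac J2+c_0+\ln\frac1y .
\]
The output is thus $1$ with probability $e^{-J/2-c_0}y$. This proves the lemma with $c=e^{-J/2-c_0-\eps}$.
\end{proof}

\begin{lemma}\label{lem:exact}
For every $\eps$-LDP channel $W$, a plan of cost $O(1+\eps)$ lets the curator produce a sample with distribution exactly $Wp$, for every $p$.
\end{lemma}
\begin{proof}
Let $\mu=W(\cdot\mid x_0)$ and $L_z(x)=W(z\mid x)/\mu(z)\in[e^{-\eps},e^\eps]$, so that $Wp(z)=\mu(z)\,p[L_z]$. We mix two procedures. Each outputs a sample from $\mu+A(Wp-\mu)$ for a known number $A$.

The \emph{ordinary} procedure requests a batch of $W$ with intensity $\lambda$. It returns the first report, or a sample from $\mu$ if there is none. Here $A=1-e^{-\lambda}$.

The \emph{special} procedure draws $T=\lceil(2/c)\ln(2/\beta)\rceil$ independent candidates $z_1,\dots,z_T$ from $\mu$. For each of them it requests, in advance, an independent coin from Lemma~\ref{lem:coin} with $L=L_{z_t}$. It returns the first candidate whose coin is $1$, or a fresh sample from $\mu$ if there is none. A given trial proposes and accepts $z$ with probability $c\,(Wp(z)-\beta\mu(z))$. It therefore succeeds with probability $c(1-\beta)$, which does not depend on $p$, and an accepted candidate has distribution $\mu+(Wp-\mu)/(1-\beta)$. All trials fail with probability $\rho=(1-c(1-\beta))^T\le\beta/2$. For this procedure, $A$ equals
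\[
A_+:=\frac{1-\rho}{1-\beta}\ge1+\frac\beta2,
\]
and the cost is $e^{O(1+\eps)}$.

Run the special procedure with probability $w=e^{-\lambda}/(A_+-1+e^{-\lambda})$, and the ordinary one otherwise. Then $wA_++(1-w)(1-e^{-\lambda})=1$, so the output has distribution $Wp$. Since $w\le4e^{\eps-\lambda}$, the cost is at most $\lambda+e^{O(1+\eps)-\lambda}$. Take $\lambda$ to be a sufficiently large constant times $1+\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:public}]
Draw the original seed, which determines $W_1,\dots,W_n$. Apply Lemma~\ref{lem:exact} to each channel independently. The combined plan has cost $O((1+\eps)n)$ and reproduces the joint distribution exactly. Lemma~\ref{lem:batch} completes the proof.
\end{proof}

\section{Proofs of Optimality: Lower Bounds for Symmetric Mechanisms}\label{sec:lb}

\subsection{Lower bound for private-coin mechanisms}\label{sec:lb-private}

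Let $n\ge2$ and $m=400n^{18}\lceil e^{8\eps}\rceil$. A sample is a vector $X\in\{-1,1\}^{nm}$ whose coordinates, or \emph{attributes}, form $n$ blocks of size $m$. For each $\theta\in\{-1,0,1\}^{nm}$ with at most $m/n$ zero entries, let $p_\theta$ be the product distribution with $\EE X_j=\theta_j/2$. In the \emph{selection task}, the curator outputs an attribute $j_i$ of block $i$ and a sign $s_i$, for every $i\in[n]$. The answer is valid for $p_\theta$ if its \emph{score} satisfies
\[
\sum_{i=1}^ns_i\theta_{j_i}\ge\frac{\alpha n}2-4\sqrt n .
\]

\begin{theorem}\label{thm:selection}
For all $\eps>0$ and $n\ge2$, the selection task can be solved with probability $5/6$ by $n$ users with private coins. Any symmetric private-coin $\eps$-LDP mechanism that solves it with probability $2/3$ has at least
\[
(n-1)\ln\frac{\alpha(1-\alpha)\sqrt n}{3520}
\]
users.
\end{theorem}

We first introduce two lemmas. Fix the common channel $W$ of a symmetric mechanism, and let $\mu$ be its output distribution on a uniform input. The function $L_z(x)=W(z\mid x)/\mu(z)$ has uniform average $1$ and takes values in $[e^{-\eps},e^\eps]$. Put $\ell_z(\theta)=p_\theta[L_z]$, so that $Wp_\theta(z)=\mu(z)\ell_z(\theta)$. Let $\theta^{j,\pm}$ be $\theta$ with entry $j$ set to $\pm1$. The evidence that a report $z$ carries about attribute $j$ is
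\[
b_{z,j}(\theta):=\frac{\ell_z(\theta^{j,+})-\ell_z(\theta^{j,-})}{\ell_z(\theta^{j,+})+\ell_z(\theta^{j,-})}.
\]
Let $\Delta=\alpha(1-\alpha)/16$. For a given $\theta$, call $z$ \emph{sharp at $j$} if $|b_{z,j}(\theta)|>\alpha/2-\Delta$.

\begin{lemma}\label{lem:sharp}
For all $z$ and $\theta$, we have $|b_{z,j}(\theta)|\le\alpha/2$ for every $j$, and $z$ is sharp at no more than one attribute.
\end{lemma}
\begin{proof}
Multiplying $L_z$ by a positive constant does not change $b_{z,j}$. By privacy, we may thus assume that its values lie in $[1-\alpha,1+\alpha]$. With $F_j(u)=\EE_{p_\theta}[L_z(X)\mid X_j=u]$,
\[
2b_{z,j}(\theta)=\frac{F_j(1)-F_j(-1)}{F_j(1)+F_j(-1)}\in[-\alpha,\alpha].
\]
Take $j\ne j'$. After relabeling the values of these two attributes, we may assume $b_{z,j},b_{z,j'}\ge0$. Let $a=\EE_{p_\theta}[L_z(X)\mid X_j=1,X_{j'}=-1]$, and recall that each attribute takes each value with probability at least $1/4$. If $a\le1$, then $F_j(1)\le1+3\alpha/4$, and hence $2b_{z,j}\le7\alpha/(8-\alpha)$. If $a\ge1$, then $F_{j'}(-1)\ge1-3\alpha/4$, and hence $2b_{z,j'}\le7\alpha/(8+\alpha)$. Both bounds are at most $\alpha-\alpha(1-\alpha)/8=\alpha-2\Delta$.
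\end{proof}

The next lemma chooses a prior after seeing $W$. This is the only step that uses the absence of public coins. Its proof is in Appendix~\ref{app:collision}.

\begin{lemma}\label{lem:collision}
There is a set $B$ of $m/n$ attributes, depending only on $W$, for which the following holds. Let $\theta$ vanish on $B$ and have independent uniform signs elsewhere. Given $\theta$, let $Z_1,\dots,Z_N$ be independent samples from $Wp_\theta$, with $N\le n^2$. Let $\cE$ be the event that, for some $j\notin B$, at least two users $t$ have $|b_{Z_t,j}(\theta)|>n^{-3}$. Then $\Pr[\cE]\le1/(100n)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:selection}]
For the upper bound, user $i$ picks $j_i$ uniformly from block $i$, and sends it together with the binary randomized response $s_i$ of $X_{j_i}$. The terms $s_i\theta_{j_i}$ are independent, lie in $[-1,1]$, and have mean at least $\alpha/2-1/n$. By Chebyshev's inequality, the score is at least $\alpha n/2-1-3\sqrt n$ with probability at least $8/9$.

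For the lower bound we may assume that there are $N\le n^2$ users. Draw $\theta$ as in Lemma~\ref{lem:collision}, and write $Z=(Z_1,\dots,Z_N)$. By averaging, some deterministic curator succeeds with probability at least $2/3$ over $\theta$ and $Z$. Put $u=ne^{-N/(n-1)}$. The claimed bound is equivalent to $\Delta u\le220\sqrt n$. Suppose that it fails; in particular, $u\ge100$.

\emph{Many blocks are neglected.} Let $U_i$ indicate that no report is sharp at any attribute of block $i$. Given $\theta$, the reports are i.i.d., and each is sharp in at most one block. Fact~\ref{fact:coupon} and Chebyshev's inequality give
\begin{equation}\label{eq:neglected}
\Pr\Big[\sum_iU_i<u/2\Big]\le\frac4u\le0.04 .
\end{equation}

\emph{No block can compensate.} Let $\bar b_j$ be the conditional mean of $\theta_j$ given $Z$ and all other entries of $\theta$. It is $0$ for $j\in B$. For $j\notin B$, Bayes' rule gives $\bar b_j=\tanh\big(\sum_t\artanh b_{Z_t,j}(\theta)\big)$. Since $\tanh$ is subadditive on $[0,\infty)$, we get $|\bar b_j|\le\sum_t|b_{Z_t,j}(\theta)|$. Outside $\cE$, all terms but the largest add up to at most $Nn^{-3}\le1/n$. Hence every $j$ in block $i$ satisfies
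\begin{equation}\label{eq:posterior}
|\bar b_j|\le\frac\alpha2+\frac1n-\Delta U_i+\one_{\cE}.
\end{equation}

\emph{The score is too small.} The entries of $\theta$ need not be independent given $Z$, so we reveal the selected ones in order. Let $\cF_i$ be generated by $Z,\theta_{j_1},\dots,\theta_{j_i}$. Given $Z$, the selected attributes are fixed and distinct, so $\EE[s_i\theta_{j_i}\mid\cF_{i-1}]=\EE[s_i\bar b_{j_i}\mid\cF_{i-1}]$. Define
\[
A_i=\sum_{l\le i}\EE[U_l\mid\cF_{l-1}],\qquad H=\sum_{i=1}^n\Pr[\cE\mid\cF_{i-1}],\qquad Y=\sum_{i=1}^n\big(s_i\theta_{j_i}-\EE[s_i\theta_{j_i}\mid\cF_{i-1}]\big).
\]
By~\eqref{eq:posterior}, the score is at most $\alpha n/2+1-\Delta A_n+H+Y$. Since $\EE H\le1/100$, we have $\Pr[H>1]\le0.01$. The terms of $Y$ are martingale differences, so $\EE Y^2\le n$ and $\Pr[Y>5\sqrt n]\le0.04$.

To bound $A_n$ from below, we use the argument behind Lenglart's inequality~\cite{Lenglart77}. Let $a=u/20$ and $A_0=0$. The sequence $A_i$ is nondecreasing, and $A_i$ is $\cF_{i-1}$-measurable. Therefore
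\[
\EE\sum_iU_i\one_{\{A_i\le a\}}=\EE\sum_i(A_i-A_{i-1})\one_{\{A_i\le a\}}\le a .
\]
By Markov's inequality, the probability that both $A_n\le a$ and $\sum_iU_i\ge u/2$ is at most $0.1$. Together with~\eqref{eq:neglected}, this gives $\Pr[A_n\le a]\le0.14$.

With probability at least $0.81$, then, the score is at most
\[
\frac{\alpha n}2+2+5\sqrt n-\frac{\Delta u}{20}<\frac{\alpha n}2-4\sqrt n .
\]
This contradicts the success probability of $2/3$.
\end{proof}

\subsection{Lower bounds for public-coin mechanisms}\label{sec:lb-low}

Both parts of Result~\ref{res:low} fit one framework. Let $(P_a)_{a\in\Theta}$ be a finite family of distributions on a set $\Omega$ of size $M$, and let $a\mapsto\bar a$ be an involution of $\Theta$. For $\theta\in\Theta^d$, put $p_\theta=P_{\theta_1}\otimes\dots\otimes P_{\theta_d}$, and let $\theta^{(i)}$ be $\theta$ with $\theta_i$ replaced by $\bar\theta_i$. We consider tasks whose family includes every $p_\theta$, under three conditions. Below, $a$ is uniform on $\Theta$ and $\mathsf u$ is the uniform distribution on $\Omega$.
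\begin{itemize}
\item[(A)] $\EE_aP_a=\mathsf u$.
\item[(B)] $\EE_aP_a[g]^2\le\sigma^2\,\mathsf u[g^2]$ whenever $\mathsf u[g]=0$.
\item[(C)] For all $\theta$ and $i$, no answer is valid for both $p_\theta$ and $p_{\theta^{(i)}}$.
\end{itemize}
Let $d\ge2$, suppose that $K>1$ satisfies $K\sigma^2\le d^{-9}$, and set
\[
D:=\Big\lfloor\frac{\eps+3\ln d}{\ln K}\Big\rfloor .
\]
The next lemma, proved in Appendix~\ref{app:decomposition}, says that a suitably refined report concerns only $D$ of the secrets $\theta_i$.

\begin{lemma}\label{lem:decomposition}
Assume (A) and (B), and let $W$ be an $\eps$-LDP channel on $\Omega^d$. One can append to its output a function of the input and the output, so that the resulting channel $W'$ has the following properties. On a uniform input, its output is \emph{exceptional} with probability at most $d^{-3}$. Every other output $w$ has a set $I_w\subseteq[d]$ of size at most $D$ such that
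\[
W'p_\theta(w)=A_w(\theta)\,G_w(\theta).
\]
Here $A_w\ge0$ depends only on the coordinates in $I_w$, and $G_w\ge0$ only on those outside $I_w$. For uniform $\theta$, we have $\EE G_w=1$ and $\EE(G_w-1)^2\le2d^{-8}$.
\end{lemma}

\begin{lemma}\label{lem:cover}
Assume (A)--(C), with $d$ larger than an absolute constant. Suppose that a symmetric public-coin $\eps$-LDP mechanism with $N\le d^2$ users succeeds with probability $2/3$. Then there are $N$ i.i.d.\ random subsets of $[d]$, each of size at most $D$, that cover $[d]$ with probability at least $1/4$.
\end{lemma}
\begin{proof}
Draw $\theta$ uniformly. By averaging, fix the seed and the curator's coins so that the success probability over $\theta$ and the reports is still at least $2/3$. Refine the reports to $w_1,\dots,w_N$ by Lemma~\ref{lem:decomposition}, and set $I_w=\emptyset$ for exceptional $w$.

Let $v=2d^{-8}$ and $\tau=1/(100N)$. Call a pair $(\theta,w)$ \emph{bad} if $w$ is exceptional, or if $|G_w-1|>\tau$ at one of the points $\theta,\theta^{(1)},\dots,\theta^{(d)}$. For fixed $w$ and uniform $\theta$, the latter event has probability at most $(d+1)v/\tau^2$. It depends only on the coordinates outside $I_w$. Given the single report $w$, these coordinates have density $G_w$, so their distribution is within $\sqrt v$ of uniform in total variation. By a union bound, the probability that some $(\theta,w_t)$ is bad is at most
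\[
N\big(d^{-3}+\sqrt v+(d+1)v/\tau^2\big)=O(1/d).
\]

Consider an outcome $(\theta,w_1,\dots,w_N)$ in which the answer is valid, no pair is bad, and the sets $I_{w_t}$ do not cover $[d]$. Let $i$ be the first uncovered coordinate, and map this outcome to $(\theta^{(i)},w_1,\dots,w_N)$. The map is injective, since the reports determine $i$. By (C), the answer is invalid in the image. No factor $A_{w_t}$ changes, so the probability of the outcome is multiplied by at least $((1-\tau)/(1+\tau))^N\ge0.98$. Consequently,
\[
\frac13\ge0.98\Big(\frac23-O(1/d)-\Pr\Big[\bigcup_tI_{w_t}=[d]\Big]\Big).
\]
For large $d$, the sets therefore cover $[d]$ with probability at least $1/4$. The same is true conditionally on some value of $\theta$, and given $\theta$ the sets are i.i.d.
\end{proof}

\paragraph{Finding a point of the support.}
Suppose that $p$ is uniform on $S_1\times\dots\times S_n$, for unknown sets $S_i\subseteq[M]$ of size $M/2$. The task is to output any point of $S_1\times\dots\times S_n$.

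\begin{theorem}\label{thm:support}
Let $n$ be sufficiently large, let $\eps\ge26\ln n$, and let $M$ be the largest even integer not exceeding $e^\eps/(6n)$. Then $n$ users solve this task with probability $5/6$ using private coins. Any symmetric public-coin $\eps$-LDP mechanism that solves it with probability $2/3$ has at least $(n-1)\ln(n/4)$ users.
\end{theorem}
\begin{proof}
If user $i$ reports coordinate $i$ by randomized response, all reports are truthful with probability at least $1-nMe^{-\eps}\ge5/6$.

For the lower bound, let $d=n$, let $\Theta$ consist of the subsets of size $M/2$, and let the involution be complementation. Conditions (A) and (C) are immediate. The variance formula for sampling without replacement gives (B) with $\sigma^2=1/(M-1)$. Take $K=(M-1)/n^9$. For large $n$ we have $K\ge e^\eps/n^{11}$, so $K^2>e^\eps n^3$ and $D\le1$.

We may assume that there are $N\le n^2$ users. Let $U$ count the coordinates missed by the sets of Lemma~\ref{lem:cover}. By Fact~\ref{fact:coupon},
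\[
\frac14\le\Pr[U=0]\le\frac{\Var U}{(\EE U)^2}\le\frac1{\EE U}\le\frac{e^{N/(n-1)}}n .\qedhere
\]
\end{proof}

\paragraph{Testing a property of lines.}
Let $q$ be a power of two, and fix a nonzero additive map $\chi\colon\FF_q\to\FF_2$. A \emph{line} is a set $\{(t,at+b):t\in\FF_q\}$, and $a$ is its slope. A product of $d$ lines with slopes $a_1,\dots,a_d$ is \emph{even} if $\chi(\sum_ia_i)=0$, and \emph{odd} otherwise. For a distribution $p$ on $(\FF_q^2)^d$, let $T_i$ be the abscissa of the $i$-th point of a sample, and put
\[
\kappa(p):=\sum_{i=1}^d\sum_{t\in\FF_q}\Pr_p[T_i=t]^2 .
\]
Let $\cC$ be the class of distributions that are supported on some even product and have $\kappa(p)\le1/100$.

\begin{theorem}\label{thm:lines}
Let $d$ be sufficiently large, let $\eps\ge60\ln d$, and let $q$ be the power of two in $(e^{\eps/3}/2,e^{\eps/3}]$. Then $O(d)$ users with private coins can test, with probability $5/6$, whether $p\in\cC$ or $p$ is $1/2$-far from $\cC$. Any symmetric public-coin $\eps$-LDP mechanism that does so with probability $2/3$ has at least $(d\ln d)/32$ users.
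\end{theorem}
\begin{proof}
\emph{Lower bound.} Let $\Theta$ be the set of lines, each with its uniform distribution. The involution adds to the slope a fixed element on which $\chi$ equals $1$. Condition (A) is clear. The values of a random line at distinct abscissas are uniform and pairwise independent, which gives (B) with $\sigma^2=1/q$.

If the product $\theta$ is even, then $p_\theta\in\cC$, because $\kappa(p_\theta)=d/q\le1/100$. If it is odd, then $p_\theta$ gives mass at most $1/q$ to each even product, because distinct lines share at most one point. In that case $p_\theta$ is $1/2$-far from $\cC$. This proves (C).

Take $K=\sqrt q$. Since $q\ge d^{20}/2$, we have $K\sigma^2\le d^{-9}$. Moreover, $D\le1.05\eps/(\eps/6-0.35)\le7$. Suppose that $N<(d\ln d)/32$ users suffice, and let $U$ count the coordinates missed by the sets of Lemma~\ref{lem:cover}. For large $d$, Fact~\ref{fact:coupon} gives $\EE U\ge de^{-8N/d}\ge d^{3/4}$ and $\Var U\le25N$. Then $\Pr[U=0]\le25N/d^{3/2}<1/4$, a contradiction.

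\emph{Upper bound.} Form $r=20000$ groups of $2d$ users. In each group and for each $i$, two users report their $i$-th point by randomized response on $\FF_q^2$. Some report is untruthful with probability at most $2rd\,q^2e^{-\eps}\le2rd/q=o(1)$, so it suffices to analyze truthful reports. The curator accepts if all of the following hold.
\begin{itemize}
\item[(i)] In the first group, each pair of points has distinct abscissas, and the $d$ lines through these pairs form an even product.
\item[(ii)] Every point reported by the other groups lies on the corresponding line.
\item[(iii)] On average over the groups, the number of pairs with equal abscissas is at most $1/80$.
\end{itemize}
The average in (iii) has mean $\kappa=\kappa(p)$ and variance at most $\kappa/r$.

Let $p\in\cC$. Then (i) and (ii) hold except with probability $\kappa\le1/100$. By Chebyshev's inequality, (iii) fails with probability at most $1600/r=0.08$.

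Now let $p$ be $1/2$-far from $\cC$. If $\kappa>1/64$, then $\kappa-1/80\ge\kappa/5$, and (iii) holds with probability at most $25/(r\kappa)\le0.08$. Suppose instead that $\kappa\le1/64$. We claim that $p(S)<0.9$ for every even product $S$. Otherwise, let $p'$ be the mixture of $p(\cdot\mid S)$ and the uniform distribution on $S$, with weights $2/3$ and $1/3$. Then
\[
\kappa(p')\le\Big(\frac{2/3}{0.9}\Big)^2\kappa+\frac dq\le\frac1{100},
\]
so $p'\in\cC$. But $p'$ is within $0.1+1/3<1/2$ of $p$, which proves the claim.

Condition on the first group, and suppose that (i) holds. By the claim and a union bound, the probabilities that the $i$-th point of a sample misses the $i$-th line add up to more than $0.1$. Different points come from different users, so (ii) holds with probability at most $e^{-0.1(r-1)}$. In every case the error probability is below $1/6$.
\end{proof}

\subsection{Combining the bounds}

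\begin{corollary}
The entries of Table~\ref{table} hold for all $n\ge2$ and $\eps>0$. Moreover, the price of symmetry for general tasks is $\frac12\ln(1+n\eps^2)\pm O(1)$ with private coins when $\eps\le1$, and is $\ln n\pm O(1)$ in both coin models when $\eps\ge26\ln n$.
\end{corollary}
\begin{proof}
Recall that every price lies between $1$ and $\ln n+O(1)$. The last claim thus follows from Theorem~\ref{thm:support}.

Theorems~\ref{thm:tests} and~\ref{thm:public}, the latter with $\delta=1/6$, give the upper bound $O(1+\eps)$ in three entries of the table. For the matching lower bound, apply Theorem~\ref{thm:lines} with $d=\lfloor\min\{n/40000,e^{\eps/60}\}\rfloor$. This gives a test that $40000d\le n$ users can solve, with ratio $\Omega(\log d)=\Omega(\min\{1+\eps,\log n\})$ in either coin model. If $d$ is too small for that theorem, then the minimum is $O(1)$ and the bound is trivial.

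It remains to treat general tasks with private coins. For $\eps\le1$ we have $\alpha(1-\alpha)\ge\eps/6$, so Theorem~\ref{thm:selection} shows that the price is at least $\ln(\eps\sqrt n)-O(1)$. As it is also at least $1$, it is at least $\frac12\ln(1+n\eps^2)-O(1)$, which matches Lemma~\ref{lem:warmup}. For $1<\eps\le\frac14\ln n$, we have $\alpha(1-\alpha)\ge e^{-\eps}/3\ge n^{-1/4}/3$, and the same theorem gives $\Omega(\log n)$. For larger $\eps$, the bound for tests is already $\Omega(\log n)$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:collision}}\label{app:collision}

We use Bonami's $(2,4)$-hypercontractive inequality~\cite[Chapter~9]{OD14}. It states that, for independent uniform signs $\theta_j$ and real coefficients $a_S$,
\[
\Big\|\sum_Sa_S\prod_{j\in S}\theta_j\Big\|_4^2\le\sum_S3^{|S|}a_S^2 .
\]

Expand $L_z(x)=\sum_S\hat L_z(S)\prod_{j\in S}x_j$, and define the smoothed influences
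\[
\Inf_j:=\sum_z\mu(z)\sum_{S\ni j}(3/4)^{|S|}\hat L_z(S)^2 .
\]
Since $L_z$ has average $1$ and is at most $e^\eps$, Parseval's identity gives $\sum_S\hat L_z(S)^2\le e^\eps$. Also $s(3/4)^s\le2$ for all $s\ge0$, so $\sum_j\Inf_j\le2e^\eps$. Let $B$ consist of the $m/n$ attributes with the largest influences. Every other attribute has influence at most $2e^\eps n/m$, and therefore
\begin{equation}\label{eq:influence}
\sum_{j\notin B}\Inf_j^2\le\frac{4e^{2\eps}n}m .
\end{equation}

Draw $\theta$ as in the statement; all norms below are with respect to $\theta$. For $j\notin B$, let
\[
\partial_j\ell_z(\theta):=\frac{\ell_z(\theta^{j,+})-\ell_z(\theta^{j,-})}2=\sum_{S\ni j,\ S\cap B=\emptyset}2^{-|S|}\hat L_z(S)\prod_{l\in S\setminus\{j\}}\theta_l .
\]
Hypercontractivity gives $\sum_z\mu(z)\|\partial_j\ell_z\|_4^2\le\Inf_j$.

Let $\pi_j(\theta)$ be the probability, given $\theta$, that one report $Z_t$ has $|b_{Z_t,j}(\theta)|>n^{-3}$. Since $\ell_z\in[e^{-\eps},e^\eps]$, we have $|b_{z,j}|\le e^\eps|\partial_j\ell_z|$ and $Wp_\theta(z)\le e^\eps\mu(z)$. By Markov's inequality,
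\[
\pi_j(\theta)\le n^6e^{3\eps}\sum_z\mu(z)\,\big(\partial_j\ell_z(\theta)\big)^2 .
\]
The triangle inequality in $L^2$ now yields $\|\pi_j\|_2\le n^6e^{3\eps}\Inf_j$. The reports are independent given $\theta$. A union bound over attributes and pairs of users, together with~\eqref{eq:influence} and the choice of $m$, gives
\[
\Pr[\cE]\le N^2\sum_{j\notin B}\|\pi_j\|_2^2\le n^{16}e^{6\eps}\cdot\frac{4e^{2\eps}n}m\le\frac1{100n}.
\]
This proves the lemma.\qed

\section{Proof of Lemma~\ref{lem:decomposition}}\label{app:decomposition}

Let $X$ be uniform on $\Omega^d$, and let $\nu_z$ be its conditional distribution given that $W$ outputs $z$. By privacy, $\nu_z(x)\le e^\eps M^{-d}$ for all $x$.

For each $z$ we partition $\Omega^d$ into cells, following~\cite{GLMWZ16,GPW17}. Start with $R=\Omega^d$. While $\nu_z(R)\ge d^{-3}$, choose an inclusion-maximal set $I\subseteq[d]$ for which some $y\in\Omega^I$ satisfies
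\begin{equation}\label{eq:heavy}
\nu_z(X_I=y\mid R)\ge(K/M)^{|I|}.
\end{equation}
Such a set exists, since $I=\emptyset$ satisfies~\eqref{eq:heavy}. Make $R\cap\{x:x_I=y\}$ a cell, and remove it from $R$. When the process stops, what is left of $R$ is the exceptional cell. The channel $W'$ outputs the pair $w$ consisting of $z$ and the cell that contains the input. On a uniform input, this cell is exceptional with probability at most $d^{-3}$.

Fix an output $w$ that is not exceptional. Let $I_w=I$ and $y$ be the choices that created its cell, and put $J=[d]\setminus I$. The left side of~\eqref{eq:heavy} is at most $d^3e^\eps M^{-|I|}$. Hence $K^{|I|}\le d^3e^\eps$, that is, $|I|\le D$. By the maximality of $I$, for every $S\subseteq J$ and $y'\in\Omega^S$,
\begin{equation}\label{eq:dense}
\Pr[X_S=y'\mid w]\le(K/M)^{|S|}.
\end{equation}

Let $g$ be the density of $X_J$ given $w$, with respect to the uniform distribution on $\Omega^J$. Define $Q\colon L^2(\Omega)\to L^2(\Theta)$ by $(Qh)(a)=P_a[h]$, where both sets carry the uniform distribution. By Bayes' rule, $W'(w\mid x)=\Pr[w]\,M^{|I|}\,\one_{\{x_I=y\}}\,g(x_J)$. Averaging over $x\sim p_\theta$ gives
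\[
W'p_\theta(w)=\underbrace{\Pr[w]\prod_{i\in I}MP_{\theta_i}(y_i)}_{A_w(\theta)}\;\cdot\;\underbrace{(Q^{\otimes J}g)(\theta_J)}_{G_w(\theta)} .
\]

Write $g=\sum_{S\subseteq J}g_S$ for the orthogonal decomposition in which $g_S$ depends only on the coordinates in $S$ and has mean zero in each of them~\cite[Section~8.3]{OD14}. Then $g_\emptyset=1$. The density of $X_S$ given $w$ is $\sum_{S'\subseteq S}g_{S'}$. It has mean $1$ and, by~\eqref{eq:dense}, is at most $K^{|S|}$. Thus $\|g_S\|_2^2\le K^{|S|}$.

The operator $Q$ fixes constants. By (A) and (B), it maps mean-zero functions to mean-zero functions, with norm at most $\sigma$. The images of the $g_S$ under $Q^{\otimes J}$ are therefore orthogonal, with norms at most $\sigma^{|S|}\|g_S\|_2$. It follows that $\EE G_w=1$ and
\[
\EE(G_w-1)^2\le\sum_{\emptyset\ne S\subseteq J}(K\sigma^2)^{|S|}\le(1+d^{-9})^d-1\le2d^{-8}.
\]
This proves the lemma.\qed

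\end{document}
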